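# Semi-supervised Fréchet Regression on Closed Manifolds without a Reach Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known risk bound for graph-based semi-supervised Fréchet regression needs a sample that is finer than the narrowest gap between distant parts of the feature manifold. We remove this requirement for closed $q$-dimensional manifolds of bounded curvature, with a feature density bounded above and below. The manifold may touch or cross itself. The response satisfies standard variance, entropy and second-moment conditions, and has Hölder smoothness $\beta\le1$. Suppose that $n$ of the $N$ observations are labeled. If $q\ge2$ and the gap is at least a known $\tau\le1$, our estimator has risk at most $C\{n^{-2\beta/(2\beta+q)}+\exp(-cN\tau^{q/2})\}$, whereas the earlier guarantee needs more than $\tau^{-q}$ points. If we only assume that the points with gap at most $u$ have mass $O(u^\gamma)$, the second term becomes, up to logarithms, $n^{-2\gamma/q}$ for $\gamma\le1/2$ and $n^{-1/q}N^{-(2\gamma-1)/q}$ for $\gamma>1/2$. We prove minimax lower bounds for real responses, ambient dimension at least $2q+2$ and suitable class constants. They match the first bound for small $\tau$ up to the values of $C$ and $c$, and the second up to logarithms.

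## 1 Introduction

Covariance matrices, distributions, trees and directions are common responses in regression, and they are naturally viewed as points of a metric space. Petersen and Müller (2019) proposed the conditional Fréchet mean as the regression target, and Schötz (2022) obtained finite-sample bounds for its local estimators. Such responses tend to cost more than the features do. It is therefore useful to know how many unlabeled features are needed to make full use of a small labeled sample.

For real responses, the value of unlabeled data under cluster or manifold assumptions was studied by Singh et al. (2008), Niyogi (2013) and Moscovich et al. (2017). Qiu, Yu and Lin (2024) treated metric-space responses. They join features at Euclidean distance at most $r$ and use shortest-path distances in Nadaraya–Watson (NW) and nearest-neighbor smoothers. With $n$ labeled and $m$ unlabeled points on a $q$-dimensional manifold, their main theorem bounds the integrated squared risk by
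$$
c\,n^{-2\beta/(2\beta+q)}+c'\exp(-\theta m^\lambda),\qquad 0<\lambda<1. \tag{1}
$$
It requires $r\ge4m^{(\lambda-1)/q}$ and caps $r$ by a constant that depends on the manifold. Such a cap is inherent in the approach. If two geodesically distant parts come within Euclidean distance $\tau$, any larger radius eventually joins them by an edge. The guarantee thus starts only beyond $m=\tau^{-q}$, and it is void if the manifold touches itself.

Later work has gone in other directions. Schötz (2026) removed entropy conditions under upper curvature bounds on the response space, with the predictor metric given. Seo et al. (2026) analyzed a semi-supervised kernel method under spectral and source conditions.

The closest geometric results concern clustering. Arias-Castro et al. (2011) showed that local linear fits separate disjoint smooth surfaces at distance roughly $(\log N/N)^{2/q}$, the square of the sample spacing. The quadratic scale used below is their discovery. Intersecting manifolds were considered by Goldberg et al. (2009), who gave a finite-sample analysis of learning within estimated clusters, and by Arias-Castro et al. (2017), Aamari and Berenfeld (2024) and Chen and Li (2026). To our knowledge, these works do not determine regression rates when a manifold can approach itself, tangentially or otherwise, along an arbitrary set.

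In this paper we study that problem for closed manifolds of bounded curvature, with a density bounded above and below and $\beta\le1$. We replace the graph of points by a graph of small flat patches, and improve (1) in three ways.

First, our risk bound needs no separation at all. It depends on the *contact profile*, which records the mass of the points that lie near a distant part of the manifold. The estimator does not need to know this profile.

Second, when $q\ge2$ and the separation is at least a known $\tau$, the remainder is $\exp(-cN\tau^{q/2})$, where $N=n+m$. All constants are free of $\tau$ and of the ambient dimension $p$.

Third, we prove lower bounds for real responses and $p\ge2q+2$. They show that the exponent $N\tau^{q/2}$ has the right order. For profiles of order $u^\gamma$ they reveal a transition. When $\gamma\le1/2$, unlabeled data change the minimax rate by at most logarithmic factors. When $1/2<\gamma<\beta q/(2\beta+q)$, they improve it by a power of $n$, on a class that does not vary with $n$.

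Qiu et al. do not list density bounds or the absence of a boundary among their assumptions. Remark 3.3 recovers their rate in their setting, and Theorem 3.5(iii) shows that our uniform bounds fail without a density condition.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses what remains open. The proofs follow as supplementary material.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm and $|E|$ for Lebesgue measure. The positive constants $c,C$ may change at each appearance. Unless stated otherwise, they depend only on $q$ and the constants in the assumptions.

## 2 Semi-supervised Fréchet regression

Let $(\Omega,d_\Omega)$ be a metric space, and let $X$ have law $\nu_X$ on an unknown $q$-dimensional manifold $\mathcal M$ in $\mathbb R^p$ with geodesic distance $d_{\mathcal M}$. For a response $Y\in\Omega$, the target is
$$
m_x=\operatorname*{argmin}_{\omega\in\Omega}M(x,\omega),\qquad M(x,\omega)=\mathbb E\{d_\Omega^2(Y,\omega)\mid X=x\}.
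$$
We observe independent pairs $(X_i,Y_i)$, $i\le n$, and further independent features $X_{n+1},\dots,X_N$, where $N\ge n\ge2$. The risk of an estimator is
$$
R(\hat m)=\int\mathbb E\,d_\Omega^2(\hat m_x,m_x)\,\nu_X(\mathrm dx).
$$
The manifold may be immersed rather than embedded. In that case only the images of its points are observed, and all Euclidean expressions refer to these images.

For an affine $q$-plane $F$, let $\pi_F$ be the orthogonal projection onto $F$ and $\Pi_F$ its linear part. Given a radius $r$, we compare two planes near $v\in\mathbb R^p$ by
$$
D_v(F,F')=r^{-2}\|\pi_Fv-\pi_{F'}v\|+r^{-1}\|\Pi_F-\Pi_{F'}\|.
$$
Put $n_1=\lfloor n/2\rfloor$ and $\mathcal V=\{X_i:n_1<i\le N\}$. The procedure also uses a bandwidth $h$, a small constant $\eta$ and a large constant $B$. The two constants are fixed in Section S.2 and depend only on $q$ and a lower bound for the density.

1. Consider pairs $(v,F)$, where $v\in\mathcal V$ and $F$ is a $q$-plane spanned by $v$ and $q$ other points of $\mathcal V$. Call the pair a *patch* with center $v$ if every $u\in F$ with $\|u-v\|\le r$ has a *witness* $X\in\mathcal V$, meaning that
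$$
\|X-u\|\le\eta r,\qquad \operatorname{dist}(X,F)\le30qr^2 .
$$

2. Call a patch $(v,F)$ *ambiguous* if some patch $(v',F')$ satisfies $\|v-v'\|\le5r$ and $B^2\le D_v(F,F')\le B^6$. The unambiguous patches are the vertices of a graph $G$. Two of them are adjacent if $\|v-v'\|\le6r$ and both $D_v(F,F')$ and $D_{v'}(F,F')$ are at most $B$.

3. Say that a point $x$ is *attached* to a patch $(v,F)$ if $\|x-v\|\le3r$ and $\operatorname{dist}(x,F)\le Br^2$. A patch is *reachable* from $x$ if it ends a path in $G$ that starts at a patch to which $x$ is attached and has all its centers within $h+3r$ of $x$.

4. A point $x'$ with $\|x-x'\|\le h$ is a *neighbor* of $x$ in either of two cases: if $\|x-x'\|\le r^2$, or if $x'$ is attached to at least one patch and every patch to which it is attached is reachable from $x$.

Let $\mathcal N(x)\subset\mathcal M$ be the set of neighbors of $x$. Our estimator is
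$$
\hat m_x=\operatorname*{argmin}_{\omega\in\Omega}\sum_{i\le n_1:\ X_i\in\mathcal N(x)}d_\Omega^2(Y_i,\omega), \tag{2}
$$
with $\hat m_x=Y_1$ if the sum is empty. As usual, we assume that measurable minimizers exist.

**Remark 2.1.** Comparing tangent planes and discarding points near intersections are ideas found in Arias-Castro et al. (2017). Thin slabs spanned by sample points appear in Aamari and Berenfeld (2024). Step 2 is designed for tangential contact. A path can change sheets only where the two sheets have nearly the same tangent plane. Before it gets there, their discrepancy must pass through an intermediate range, where the patches have been deleted.

## 3 Nonasymptotic analysis

**Definition 3.1.** (i) The *separation* at $x\in\mathcal M$, its infimum and the *contact profile* are
$$
s(x)=\inf\{\|x-y\|:d_{\mathcal M}(x,y)\ge1\},\qquad\tau_{\mathcal M}=\inf_xs(x),\qquad\Phi(u)=\nu_X\{x:s(x)\le u\}.
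$$
(ii) For $\mathcal B\subset\Omega$, Talagrand's functional is $\gamma_2(\mathcal B)=\inf\sup_{\omega\in\mathcal B}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(\omega)$. The infimum is over successively finer partitions of $\mathcal B$, starting with the trivial one, such that the $k$th has at most $2^{2^k}$ parts. Here $A_k(\omega)$ is the part containing $\omega$.

We work under the following assumptions.

- **(C1) Variance inequality.** $d_\Omega^2(\omega,m_x)\le C_{\rm Vlo}\{M(x,\omega)-M(x,m_x)\}$ for all $x$ and $\omega$.
- **(C2) Entropy.** For some $\alpha\ge1$ and all $\mathcal B\subset\Omega$, $\gamma_2(\mathcal B)\le C_{\rm Ent}\max\{\operatorname{diam}\mathcal B,(\operatorname{diam}\mathcal B)^\alpha\}$.
- **(C3) Moment.** $M(x,m_x)\le C_{\rm Mom}^2$ for all $x$.
- **(C4) Smoothness.** We have $d_\Omega(m_x,m_{x'})\le C_{\rm Len}$ for all $x,x'$. The conditional laws have densities $\rho(\cdot\mid x)$ with respect to a probability measure $\mu$, and $\int d_\Omega^2(y,m_{x_0})\,\mu(\mathrm dy)\le C_{\rm Int}$ for some $x_0$. For some $\beta\in(0,1]$,
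$$
|\rho(y\mid x)-\rho(y\mid x')|\le L(y)\,d_{\mathcal M}^\beta(x,x'),\qquad\textstyle\int L^2\,\mathrm d\mu\le C_{\rm SmD}^2 .
$$
- **(C5) Manifold.** $\mathcal M$ is smooth, compact, connected and without boundary. Its geodesics have curvature at most $1$ in $\mathbb R^p$.
- **(C6) Design.** $\nu_X$ has a density with respect to the volume of $\mathcal M$, with values in $[a,b]\subset(0,\infty)$.

Conditions (C1)–(C4) follow from those of Qiu et al. (2024). We need only second moments, and we do not need their moment condition on the estimator itself. The curvature bound $1$ is a choice of units. Nothing is assumed about $\tau_{\mathcal M}$, which may be zero.

**Theorem 3.2 (Upper bounds).** *Assume (C1)–(C6). There are $A\ge1$ and $r_0\in(0,1)$, depending only on $q$ and $a$, such that the estimator (2) has the following properties for all $r,h\in(0,r_0]$.*

*(i) For every $q\ge1$,*
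$$
R(\hat m)\le C\left\{h^{2\beta}+\frac1{nh^q}+\inf_{t\ge r}\Phi(At^2)\Big(1+\frac{n^{-1/q}}t\Big)+r^{-q}e^{-cNr^q}\right\}.
$$

*(ii) If $q\ge2$ and $Ar^2<\tau_{\mathcal M}$, then*
$$
\sup_{x\in\mathcal M}\mathbb E\,d_\Omega^2(\hat m_x,m_x)\le C\left\{h^{2\beta}+\frac1{nh^q}+e^{-cNr^q}\right\}.
$$

The profile enters (i) in two ways. The term $\Phi(At^2)$ is the mass on which sheets may be unresolved. The term $n^{-1/q}\Phi(At^2)/t$ arises because that set can form walls, of total area of order $\Phi(At^2)/t$, which cut other regions off from the labels. Both terms vanish when $Ar^2<\tau_{\mathcal M}$. The admissible radius is therefore of order $\sqrt{\tau_{\mathcal M}}$ instead of $\tau_{\mathcal M}$.

**Remark 3.3.** For one fixed embedded manifold, the rate in (1) holds with no remainder, with any $\nu_X$, and with a boundary allowed. Assume (C1)–(C4), that shortest paths have curvature at most $1$, and that $h\le r^2<\tau_{\mathcal M}$. Then $\mathcal N(x)$ is the Euclidean $h$-ball in $\mathcal M$, and it lies within geodesic distance $2h$ of $x$. Partition $\mathcal M$ into $O(h^{-q})$ sets of diameter at most $h$ and integrate inequality (5) below over each. This classical argument gives $R(\hat m)\le C_{\mathcal M}\{h^{2\beta}+(nh^q)^{-1}\}$, and hence the rate in (1). The resulting constant deteriorates as $\tau_{\mathcal M}\to0$, which Theorem 3.2 avoids.

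**Remark 3.4.** Conditions (C1)–(C4) are used only through Lemma S.1. Suppose instead that $\Omega$ is a separable Hadamard space, that (C3) holds, and that the conditional laws are $\beta$-Hölder in the Wasserstein distance $W_1$. For $k$ independent responses, Schötz (2026, Theorem 3.1) bounds the mean squared distance from their sample mean to the mean of their mixture by $(2k^2)^{-1}\sum_i\mathbb E\,d_\Omega^2(Y_i,Y_i')$, where $Y_i'$ is an independent copy of $Y_i$. The Fréchet mean is $1$-Lipschitz for $W_1$ (Sturm, 2003), and $\mathcal M$ has bounded diameter by Lemma S.2(d). Together these give Lemma S.1, so Theorem 3.2 also holds in this entropy-free setting.

We turn to optimality. Fix the constants in (C1)–(C6). Let $\mathcal R_\tau$ be the minimax risk over the models with $\tau_{\mathcal M}\ge\tau$. For a nondecreasing function $\Psi\ge0$, let $\mathcal R(\Psi)$ be the minimax risk over the models with $\Phi\le\Psi$. Write
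$$
\psi_n=n^{-2\beta/(2\beta+q)},\qquad t_*=N^{-1/q}\log(eN/n).
$$

**Theorem 3.5 (Lower bounds).** *Let $\Omega=\mathbb R$ and $p\ge2q+2$. Suppose that $1/a$, $b$ and the constants $C_{\rm Vlo},\dots,C_{\rm SmD}$ are large enough in terms of $q$. There is $c_0=c_0(q)\in(0,1)$ such that the following hold, even if only embedded manifolds are allowed.*

*(i) For $0<\tau\le c_0$, we have $\mathcal R_\tau\ge c\{\psi_n+\exp(-CN\tau^{q/2})\}$.*

*(ii) If $\Psi(c_0t^2)\ge t^q$ for $n^{-1/q}\le t\le1$, then $\mathcal R(\Psi)\ge c(\psi_n+\Delta)$, where*
$$
\Delta=\min\left\{1,\ \inf_{t\ge N^{-1/q}}\Psi(c_0t^2)\Big(1+\frac{n^{-1/q}}{t+t_*}\Big)\right\}.
$$

*(iii) If (C6) is dropped, $0<\tau\le c_0$ and $n\le c\tau^{-q/2}$, then $\mathcal R_\tau\ge1/8$ for every $N$.*

**Corollary 3.6 (Minimax rates).** *Take $h=r_0n^{-1/(2\beta+q)}$. The upper bounds below are attained by (2) under (C1)–(C6). The lower bounds hold under the conditions of Theorem 3.5.*

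*(i) Let $q\ge2$, $\tau\le c_0$ and $r=r_0\sqrt{\tau/A}$. Then*
$$
c\{\psi_n+e^{-CN\tau^{q/2}}\}\le\mathcal R_\tau\le C\{\psi_n+e^{-cN\tau^{q/2}}\}.
$$
*The upper bound holds for all $\tau\le1$.*

*(ii) Let $\Psi(u)=(u/u_0)^\gamma$ with $\gamma>0$ and $0<u_0\le c_0$. Take $r=\min\{r_0,(C_0\log N/N)^{1/q}\}$ with $C_0=C_0(q,a)$ large, and put*
$$
\psi_{n,N}=\psi_n+\begin{cases}n^{-2\gamma/q},&\gamma\le1/2,\\ n^{-1/q}N^{-(2\gamma-1)/q},&\gamma>1/2.\end{cases}
$$
*Then, with constants that also depend on $\gamma$ and $u_0$,*
$$
\frac{c\,\psi_{n,N}}{\log(eN/n)}\le\mathcal R(\Psi)\le C\psi_{n,N}(\log N)^{2\gamma/q}.
$$
*If $\gamma<1/2$ and $N\ge n\log n$, both logarithmic factors can be removed.*

In the setting of (i), for large $n$, a total of order $\tau^{-q/2}\log n$ features is necessary and sufficient for the rate $\psi_n$. To illustrate (ii), take $\beta=1$, $q=8$ and $\gamma=3/5$. Up to logarithms, the best supervised rate is $n^{-3/20}$. Unlabeled data improve it to $n^{-1/5}$, and this takes $N$ of order $n^3$.

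## 4 Discussion

Under (C5) and (C6), the cost of not knowing the manifold is controlled by how much of it lies close to another sheet, even when the smallest gap is zero. Several questions remain. Corollary 3.6(ii) has a logarithmic gap in general. Our lower bounds use spare normal directions, and faster rates may be possible when $p<2q+2$. The uniform bounds do not cover boundaries, noisy features or $\beta>1$, and we give no nearest-neighbor version. Finally, there can be as many as $N^{q+1}$ patches and our constants are large, so a practical implementation would need further work.

## Supplementary material

### S.1 Local Fréchet means

**Lemma S.1.** *Assume (C1)–(C4). Let $d_{\mathcal M}(x,x_i)\le\delta$ for $i\le k$, and let the $Y_i$ be independent with the conditional laws at the $x_i$. If $\hat\omega$ minimizes $\sum_id_\Omega^2(Y_i,\cdot)$, then*
$$
\mathbb E\,d_\Omega^2(\hat\omega,m_x)\le C\min\{1,\ \delta^{2\beta}+1/k\}.
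$$

*Proof.* We combine chaining, as in Schötz (2022), with the offset device of Liang et al. (2015). Write $|\omega|=d_\Omega(\omega,m_x)$ and
$$
f_\omega(y)=d_\Omega^2(y,\omega)-|y|^2,\qquad\bar d=k^{-1}\textstyle\sum_i|Y_i|,\qquad\sigma=C_{\rm Mom}+C_{\rm Len}.
$$
Then $\mathbb E|Y_i|^2\le\sigma^2$. Since $f_\omega(y)\ge|\omega|^2-2|\omega||y|$ and $\sum_if_{\hat\omega}(Y_i)\le0$, we have $|\hat\omega|\le2\bar d$. Hence $\mathbb E|\hat\omega|^2\le4\sigma^2$. If $|\hat\omega|>4\sigma$, then $|\hat\omega|\le4(\bar d-\mathbb E\bar d)$. This event therefore contributes at most $16\sigma^2/k$.

On $\mathcal B=\{|\omega|\le4\sigma\}$ we have $|f_\omega(y)-f_{\omega'}(y)|\le\Lambda(y)d_\Omega(\omega,\omega')$, where $\Lambda(y)=2|y|+8\sigma$. Put $\kappa=1/(4C_{\rm Vlo})$. By (C1), (C4) and the Cauchy–Schwarz inequality, for $\omega\in\mathcal B$,
$$
\mathbb Ef_\omega(Y_i)\ge4\kappa|\omega|^2-C\delta^\beta|\omega|\ge2\kappa|\omega|^2-C\delta^{2\beta}.
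$$
Let $Z(\omega)=k^{-1}\sum_i\{\mathbb Ef_\omega(Y_i)-f_\omega(Y_i)\}$. When $\hat\omega\in\mathcal B$, it follows that
$$
\kappa|\hat\omega|^2\le C\delta^{2\beta}+\sup_{\omega\in\mathcal B}\{Z(\omega)-\kappa|\omega|^2\}.
$$

By Jensen's inequality and symmetry, the expected supremum does not decrease if we replace $Z$ by $Z^*(\omega)=k^{-1}\sum_i\varepsilon_i\{f_\omega(Y_i')-f_\omega(Y_i)\}$. Here the $Y_i'$ are independent copies and the $\varepsilon_i$ are independent signs. Given the responses, $Z^*$ has sub-Gaussian increments for the metric $Vd_\Omega$, where $V^2=k^{-2}\sum_i\{\Lambda(Y_i)+\Lambda(Y_i')\}^2$.

The oscillation of such a process over a set has $L^4$ norm at most $CV$ times the $\gamma_2$ functional of that set (Talagrand, 2014, Section 2.2). Let $S_j=\sup\{|Z^*(\omega)|:\omega\in\mathcal B,\ |\omega|\le2^jV\}$. Since $Z^*(m_x)=0$, (C2) gives $\mathbb E_\varepsilon S_j^4\le C(2^jV^2)^4$. Using $(S-u)_+\le S^4/u^3$, we bound the conditional expected supremum by
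$$
\mathbb E_\varepsilon S_0+\sum_{j\ge1}\mathbb E_\varepsilon(S_j-\kappa4^{j-1}V^2)_+\le CV^2\sum_{j\ge0}4^{-j}.
$$
Finally, $\mathbb EV^2\le C/k$. ∎

### S.2 Tangent planes and patches

In Sections S.2 and S.3, the constants $c,C,K$ depend only on $q$ and $a$. We choose $B$ large in terms of these constants, set $A=B^8$, and choose $r_0$ small last of all.

Each $D_v$ is a metric on planes. Directly from its definition,
$$
D_{v'}\le(1+\|v-v'\|/r)D_v,\qquad\operatorname{dist}(v,F')\le\operatorname{dist}(v,F)+r^2D_v(F,F'). \tag{3}
$$
Let $T_x$ be the affine tangent plane at $x$.

**Lemma S.2.** *Let $x,y\in\mathcal M$ and $d=d_{\mathcal M}(x,y)$.*

*(a) We have $\operatorname{dist}(y,T_x)\le d^2/2$ and $\|\Pi_{T_x}-\Pi_{T_y}\|\le d$.*

*(b) If $d\le1$, then $d\le2\|x-y\|$.*

*(c) If $d>1$ and $\|x-y\|\le1/10$, there is $y'\in\mathcal M$ with $d_{\mathcal M}(x,y')>1$, $d_{\mathcal M}(y,y')\le\|x-y\|$ and $\|x-y'\|\le\operatorname{dist}(x,T_y)+\|x-y\|^2/2$.*

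*(d) Geodesic balls of radius $t\le1/10$ have volume between $ct^q$ and $Ct^q$. Moreover, $\mathcal M$ is covered by at most $J=J(q,a)$ charts $\phi:[0,1]^q\to\mathcal M$ with*
$$
c\|u-u'\|_\infty\le d_{\mathcal M}(\phi(u),\phi(u'))\le\|u-u'\|_\infty .
$$

*Proof.* The curvature bound gives $\|\exp_x(e)-x-e\|\le\|e\|^2/2$ for every tangent vector $e$. This proves the first part of (a). It also gives $\|x-y\|\ge d-d^2/2$, hence (b). The second fundamental form has norm at most $1$, so parallel transport along a shortest path moves a unit vector by at most $d$. This completes (a).

For (c), take $y'=\exp_y(\pi_{T_y}x-y)$. The last two claims are immediate. Since $d_{\mathcal M}(x,y')>0.9>2\|x-y'\|$, the first follows from (b).

For (d), let $y,y'$ lie in the closed geodesic ball of radius $1/10$ about $x$, and put $d'=d_{\mathcal M}(y,y')$. The estimates above give
$$
\|\pi_{T_x}y-\pi_{T_x}y'\|\ge0.9d'-d'^2/2\ge0.8d'.
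$$
Thus $\pi_{T_x}$ is bi-Lipschitz on the ball, is open on its interior, and sends its boundary at least $0.08$ away from $x$. The image therefore contains the open disc of radius $0.08$ about $x$ in $T_x$. The volume bounds follow.

Restrict the inverse map to the cube of side $1/(10\sqrt q)$ centered at $x$, and rescale. This gives a chart that covers the geodesic ball of radius $1/(20\sqrt q)$. Since $\mathcal M$ has volume at most $1/a$, a packing argument bounds the number of charts needed. ∎

Set $\eta=1/(10qJ)$. A point $x$ is *well sampled* if every point within geodesic distance $2r$ of $x$ is within geodesic distance $\eta r/2$ of $\mathcal V$. A patch $(v,F)$ *represents* $z\in\mathcal M$ if $\|z-v\|\le2r$ and $D_z(F,T_z)\le K$.

**Lemma S.3.** *For $K$ large enough, every patch represents some point, and every well sampled point is represented by some patch.*

*Proof.* Let $(v,F)$ be a patch. One of the charts contains witnesses for a subset $E$ of the disc $\{u\in F:\|u-v\|\le r\}$ of relative volume at least $1/J$. Let $z$ be one of these witnesses. All of them lie within $2r$ of $v$, and the chart has geodesic diameter at most $1$. By Lemma S.2(a,b), they all lie within $32r^2$ of $T_z$.

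The affine map $g(u)=u-\pi_{T_z}u$, restricted to $F$, has a linear part of norm $\theta=\|\Pi_F-\Pi_{T_z}\|$. Comparing $u\in E$ with the projection of its witness onto $F$ gives
$$
\|g(u)\|\le62qr^2+\theta\eta r .
$$
If $\theta>0$, the top singular direction shows that $E$ lies in a strip of half-width $62qr^2/\theta+\eta r$. A strip of half-width $w$ occupies at most a fraction $qw/r$ of the disc. Hence $1/J\le62q^2r/\theta+q\eta$, and so $\theta\le Cr$. It follows that $\|g(v)\|\le Cr^2$, and then $D_z(F,T_z)\le C$ by (3).

Now let $x$ be well sampled, and let $e_1,\dots,e_q$ be an orthonormal tangent basis at $x$. Choose $v,v_j\in\mathcal V$ within geodesic distance $\eta r/2$ of $x$ and $\exp_x(re_j)$, respectively. The vector $(v_j-v)/r$ differs from $e_j$ by at most $\eta+r/2\le1/(2\sqrt q)$, and its normal component is at most $3r$. So these points span a $q$-plane $F$ with $\|\Pi_F-\Pi_{T_x}\|\le6\sqrt q\,r$ and $D_v(F,T_x)\le7\sqrt q$.

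Take $u\in F$ with $\|u-v\|\le r$. The point $\exp_x(\pi_{T_x}u-x)$ is within $Cr^2\le\eta r/2$ of $u$, and within geodesic distance $\eta r/2$ of some $X\in\mathcal V$. Then $\|X-u\|\le\eta r$ and $d_{\mathcal M}(X,x)\le3r$. By (3),
$$
\operatorname{dist}(X,F)\le(4.5+21\sqrt q)r^2\le30qr^2.
$$
Thus $(v,F)$ is a patch, and it represents $x$. ∎

### S.3 The neighborhoods

We measure tangential contact by
$$
W(x)=\min\{D_x(T_x,T_y):\|x-y\|\le r,\ d_{\mathcal M}(x,y)\ge1\},
$$
with $\min\emptyset=\infty$. Call $x$ *separated* if $s(x)>Ar^2$.

**Lemma S.4.** *Let $w\ge1$.*

*(a) If $\|x-y\|\le50r$ and $d_{\mathcal M}(x,y)\le1$, then $D_x(T_x,T_y)\le C$.*

*(b) Let $\|x-y\|\le50r$, $d_{\mathcal M}(x,y)>1$ and $w\le B^8$. If $\operatorname{dist}(x,T_y)\le wr^2$, then $s(x)\le Cwr^2$. If $D_x(T_x,T_y)\le w$, then $W(x)\le Cw$.*

*(c) If $W(x)\le w\le B^7$ and $d_{\mathcal M}(x,z)\le40r$, then $W(z)\le Cw$.*

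*(d) If $W(x)\le B^7$, $r\le t\le r_0$ and $d_{\mathcal M}(x,z)\le t$, then $s(z)\le At^2$. In particular, separated points have $W>B^7$.*

*(e) Let a patch $P$ represent $z$. Every $x$ with $d_{\mathcal M}(x,z)\le r$ is attached to $P$. Every separated $x$ attached to $P$ has $d_{\mathcal M}(x,z)\le10r$.*

*Proof.* Part (a) follows from Lemma S.2(a,b).

In (b), either hypothesis shows that the point $y'$ of Lemma S.2(c) satisfies $\|x-y'\|\le Cwr^2\le r$. Also $D_x(T_y,T_{y'})\le C$ by (a) and (3). Both claims follow.

For (c) and (d), let $y$ attain $W(x)$. In both cases $d_{\mathcal M}(z,y)>2\|z-y\|$, so $d_{\mathcal M}(z,y)>1$. In (c), we have $D_z(T_z,T_y)\le C+41w$, and (b) applies. In (d), we have $\|z-y\|\le2t$ and
$$
\operatorname{dist}(z,T_y)\le t^2/2+r^2(1+t/r)B^7\le3B^7t^2.
$$
Lemma S.2(c) then gives $s(z)\le5B^7t^2\le At^2$.

The first claim of (e) follows from (3), because $1/2+2K\le B$. For the second, note that $\|x-z\|\le5r$ and $\operatorname{dist}(x,T_z)\le(B+6K)r^2$. If $d_{\mathcal M}(x,z)>1$, then (b) gives $s(x)\le CBr^2$, a contradiction. Now apply Lemma S.2(b). ∎

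The next lemma shows that neighborhoods do not mix sheets.

**Lemma S.5.** *Let $x$ be separated. Suppose that all points of $\mathcal M$ are well sampled, or that all are separated. Then $d_{\mathcal M}(x,x')\le2h$ for every $x'\in\mathcal N(x)$.*

*Proof.* By Lemma S.2(b), it suffices to prove $d_{\mathcal M}(x,x')\le1$. This is clear if $\|x-x'\|\le r^2$.

Otherwise there is a path $P_0,\dots,P_k$ as in Step 3, with $P_j=(v_j,F_j)$ representing $z_j$, such that $d_{\mathcal M}(z_k,x')\le10r$. Under the first hypothesis we obtain this by choosing $P_k$ to represent $z_k=x'$. That patch is reachable because $x'$ is attached to it. Under the second hypothesis it follows from Lemma S.4(e). We prove by induction that
$$
W(z_j)>B^5,\qquad d_{\mathcal M}(x,z_j)\le2h+10r. \tag{4}
$$
For $j=0$ this follows from Lemma S.4(e), (d) and (c).

Assume (4) for $j$, and write $z=z_{j+1}$. Adjacency gives $\|z_j-z\|\le10r$ and $D_{z_j}(T_{z_j},T_z)\le3B+12K$. If $d_{\mathcal M}(z_j,z)>1$, Lemma S.4(b) would give $W(z_j)\le CB$, contrary to (4). Hence $d_{\mathcal M}(z_j,z)\le20r$. Then $d_{\mathcal M}(x,z)\le1$, and so $d_{\mathcal M}(x,z)\le2\|x-z\|\le2h+10r$.

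If all points are separated, then $W(z)>B^7$ and the step is complete. If all points are well sampled, note first that $W(z)>B^3$, by Lemma S.4(c) and (4). Suppose that $W(z)\le B^5$. Let $y$ attain $W(z)$, and let $(v',F')$ represent $y$. Then
$$
\|v_{j+1}-v'\|\le5r,\qquad|D_z(F_{j+1},F')-W(z)|\le3K.
$$
Changing the base point from $z$ to $v_{j+1}$ changes $D$ by a factor of at most $3$. Thus $D_{v_{j+1}}(F_{j+1},F')\in[B^2,B^6]$, and $P_{j+1}$ is ambiguous. This contradiction proves (4).

Finally, $d_{\mathcal M}(x,x')\le2h+20r\le1$. ∎

Call $y$ *clear* if it is well sampled and $W(y)>B^7$.

**Lemma S.6.** *Let $x,x'$ be separated, with $\|x-x'\|\le h$. Suppose that $y_0,\dots,y_k$ are clear, that $\|y_j-x\|\le h+r$, and that consecutive terms of $x,y_0,\dots,y_k,x'$ are at geodesic distance at most $r$. Then $x'\in\mathcal N(x)$.*

*Proof.* We first show that a patch is unambiguous if it represents a point $z$ within geodesic distance $11r$ of a clear point $y$. Otherwise, the patch that makes it ambiguous represents some $z'$ with $\|z-z'\|\le9r$, and (3) gives
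$$
B^2/4\le D_z(T_z,T_{z'})\le4B^6.
$$
By Lemma S.4(a), the lower bound forces $d_{\mathcal M}(z,z')>1$. Parts (b) and (c) then give $W(y)\le CB^6$, a contradiction.

Next, two unambiguous patches are equal or adjacent if their centers are within $6r$ and they represent points at geodesic distance at most $11r$. Indeed, their discrepancies are at most $C\le B$, by Lemma S.4(a) and (3).

Patches $P_j$ representing the $y_j$ therefore form a path in $G$, with centers within $h+3r$ of $x$. By Lemma S.4(e), $x$ is attached to $P_0$ and $x'$ to $P_k$. Any patch to which $x'$ is attached represents a point within geodesic distance $11r$ of $y_k$. Its center is within $6r$ of the center of $P_k$ and within $h+3r$ of $x$. It thus extends the path, and so it is reachable. ∎

### S.4 Proof of Theorem 3.2

Given $\mathcal V$, the number $k$ of terms in (2) is binomial, and $\mathbb E\{(k+1)^{-1}\mid\mathcal V\}\le\{n_1\nu_X(\mathcal N(x))\}^{-1}$. Whenever $\mathcal N(x)$ lies within geodesic distance $2h$ of $x$, Lemma S.1 therefore gives
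$$
\mathbb E\{d_\Omega^2(\hat m_x,m_x)\mid\mathcal V\}\le Ch^{2\beta}+C\min\Big\{1,\frac1{n\nu_X(\mathcal N(x))}\Big\}. \tag{5}
$$
In all cases the left side is at most $C$.

Take a maximal $\eta r/4$-separated subset of $\mathcal M$, and consider the open geodesic balls of radius $\eta r/8$ about its points. They are disjoint, and each has mass at least $cr^q$. If $y$ is not well sampled, then one of the at most $C$ such balls within distance $3r$ of $y$ misses $\mathcal V$. Any $j$ given balls all miss $\mathcal V$ with probability at most $e^{-cjNr^q}$. Consequently,
$$
\mathbb P(\text{some point is not well sampled})\le Cr^{-q}e^{-cNr^q}. \tag{6}
$$
For points $y_1,\dots,y_j$ at mutual geodesic distances above $6r$, we also get
$$
\mathbb P(\text{no }y_i\text{ is well sampled})\le(Ce^{-cNr^q})^j. \tag{7}
$$

It suffices to work in one chart $\phi$, where $c|E|\le\nu_X(\phi(E))\le C|E|$. Divide $[0,1]^q$ into dyadic cubes $Q$ with side in $(h/2,h]$.

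**Part (i).** For $t>r_0$, the expression under the infimum is at least a constant times its value at $r_0$. We may thus fix $t\in[r,r_0]$. By (6), we may also assume that all points are well sampled. The set $\mathcal Z=\{s\le At^2\}$ contributes at most $C\Phi(At^2)$ to the risk. Outside $\mathcal Z$, Lemma S.5 shows that (5) applies.

Divide $[0,1]^q$ into closed dyadic cells with side in $(t/2,t]$. Call a cell *bad* if its image contains a point with $W\le B^7$. By Lemma S.4(d), the whole image of a bad cell lies in $\mathcal Z$. There are thus at most $C\Phi(At^2)t^{-q}$ bad cells, and their faces have total area at most $C\Phi(At^2)/t$.

Remove the bad cells from the interior of each $Q$, and let $E$ range over the connected components that remain. The sets $E^*=\phi(E)\setminus\mathcal Z$ cover the part of the chart outside $\mathcal Z$, up to a null set. Each $\phi(E)$ is path connected, has diameter at most $h$, and consists of clear points. By Lemma S.6, $\mathcal N(x)\supset E^*$ for every $x\in E^*$. The last term of (5) therefore integrates over $E^*$ to at most $C\min\{|E|,1/n\}$.

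Each $Q$ has at most one component with $|E|>|Q|/2$. These components contribute at most $C/(nh^q)$ in total. For the others, the relative isoperimetric inequality in a cube states that $|E|^{(q-1)/q}\le C\operatorname{area}(\partial E\cap\operatorname{int}Q)$. For $q=1$, area means the number of points. Hence
$$
\sum_{E:\,|E|\le|Q|/2}\min\{|E|,1/n\}\le n^{-1/q}\sum_{E:\,|E|\le|Q|/2}|E|^{(q-1)/q}\le Cn^{-1/q}\,\frac{\Phi(At^2)}t .
$$
The last step holds because these boundaries lie on faces of bad cells, and almost every point of such a face borders at most one component. This proves (i).

**Part (ii).** Now every point is separated. So (5) always applies, and every well sampled point is clear. Use dyadic cells with side in $(r/2,r]$. Call a cell *open* if the image of its center is well sampled, and *closed* otherwise. Fix $x\in\phi(Q)$.

If $Q$ lies in a single cell, Lemma S.6 gives $\mathcal N(x)\supset\phi(Q)$ whenever that cell is open. The result then follows from (5) and (7).

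Otherwise $Q$ is an array of $L^q$ cells. We claim that any two of them are joined within $Q$ by a path of open cells sharing faces, except with probability $Ce^{-cNr^q}$. This is a Peierls argument (see Grimmett, 1999). By changing one coordinate at a time, it suffices to treat two cells in one two-dimensional $L\times L$ slice.

If they are not joined in the slice, planar duality gives a set of closed cells, connected through sides or corners, that meets every path between them in the slice. Let $k$ be its size. If $k<L$, the complement of its bounding rectangle is connected, so the rectangle contains one of the two cells. For every $k$, the set therefore lies within $k$ rows and columns of one of them. There are at most $C^k$ such sets of size $k$.

Any $k$ cells include at least $ck$ whose centers have images more than $6r$ apart. When $Nr^q$ exceeds a large constant, (7) shows that $k$ given cells are all closed with probability at most $e^{-ckNr^q}$. Summing over $k$ proves the claim. For smaller $Nr^q$ the claim is trivial.

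By Markov's inequality, the cell of $x$ is joined to at least half of the cells of $Q$, except with probability $Ce^{-cNr^q}$. On that event Lemma S.6 gives $\nu_X(\mathcal N(x))\ge ch^q$, and (5) completes the proof. ∎

### S.5 Proof of Theorem 3.5

We build two close sheets whose identities are scrambled by independent local signs. Nearly touching sheets also serve as an obstruction in Aamari and Levrard (2019). Bounding the information about signs by percolation is familiar from synchronization on grids (Abbe et al., 2018).

**The base model.** Let $R_0\ge2\sqrt q$ be a large constant depending on $q$. Fix a smooth closed convex hypersurface $\Sigma\subset\mathbb R^q\times[-2,2]$ with principal curvatures at most $1$, whose part over $\{\|u\|\le3R_0\}$ consists of two flat discs at heights $\pm2$. Rotating a smoothed stadium curve gives such a surface. If $(U,\zeta)$ is uniform on $\Sigma$, then $U$ has a constant density $c_\Sigma\le2^{-q-1}$ on that ball.

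All responses take values in $\{-1,1\}$. With $\mu$ uniform on this set, $\rho(y\mid x)=1+ym_x$. Thus (C1)–(C4) hold whenever $|m_x|\le1/2$ and $|m_x-m_{x'}|\le d_{\mathcal M}^\beta(x,x')$.

For $c_0\le\tau_\Sigma$, the uniform law on $\Sigma$ belongs to the classes in (i) and (ii). On one flat disc, place order $h^{-q}$ disjoint bumps of width $h=n^{-1/(2\beta+q)}$ and heights $\pm ch^\beta$. Changing one sign changes the law of the data by a bounded Kullback–Leibler divergence, to which the unlabeled points contribute nothing. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives the classical lower bound $c\psi_n$. It remains to obtain the other terms.

**A random deformation.** Let $H\subset[-1,1]^q$ be a closed cube. Choose in its interior finitely many open cubes with disjoint closures, possibly none, and call them *rooms*. Let $S$ be $H$ with the rooms removed. For $0<\epsilon\le1$, put
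$$
\varrho(u)=\operatorname{dist}(u,S),\qquad\delta(u)=\min\{1,\max(\epsilon,\varrho(u))\}.
$$

For each $t_j=2^{-j}R_0\ge\epsilon/2$ with $j\ge0$, mollification gives a smooth function $\chi_j$ with values in $[0,1]$. It vanishes on $\{\varrho\le t_j/4\}$, equals $1$ on $\{\varrho\ge t_j\}$, and has Hessian at most $Ct_j^{-2}$. Set
$$
g=2\sum_jt_j^2\chi_j\Big/\sum_jt_j^2.
$$
At most three of these Hessians are nonzero at any point, so $\|\nabla^2g\|\le1/2$ for large $R_0$. Moreover, $g$ vanishes near $S$, equals $2$ where $\varrho\ge R_0$, and is at least $c\delta^2$ where $\varrho\ge\epsilon$.

For $j=0,\dots,q$, consider the grid of open cubes of side $\epsilon$ shifted by $\frac{j\epsilon}{q+1}(1,\dots,1)$. Call those that meet the closed $\epsilon$-neighborhood of $H$ *small cubes*. Each coordinate of a point is closer than $\epsilon/(2q+2)$ to a grid boundary for at most one $j$. So every point lies at depth at least $\epsilon/(2q+2)$ in a cube of some grid. Give each small cube a smooth bump, compactly supported in it, that equals $c\epsilon^2$ at all points of at least that depth and has Hessian at most $1/(2q+2)$.

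Call the rooms and the small cubes *tiles*, and give the tiles independent fair signs. Let $\xi_j$ be the signed sum of the bumps of grid $j$. Let $\xi_*$ equal $g$ times the sign of the room inside each room, and $g$ elsewhere. Then $\xi=(\xi_*,\xi_0,\dots,\xi_q)$ is smooth, and
$$
\|\nabla^2\xi\|\le1,\qquad\|\nabla\xi\|\le C,\qquad\|\xi\|\ge c\delta^2,\qquad\xi=(2,0,\dots,0)\ \text{ for }\|u\|\ge2R_0 .
$$

Map $(u,\pm2)$ to $(u,\pm\xi(u))$ on the flat discs, and leave the rest of $\Sigma$ in place. This embeds $\Sigma$ in $\mathbb R^{2q+2}$ and multiplies lengths by factors in $[1,C]$. The curvature of a graph is bounded by its Hessian. Hence the image $\mathcal M$ and the image of the uniform law satisfy (C5) and (C6). At the image $x$ of $(u,\zeta)$, set $m_x=\zeta/4$. Then (C1)–(C4) hold as well.

We claim that, for some $c_2=c_2(q)\le1$,
$$
s(x)\ge c_2\,\delta(u)^2. \tag{8}
$$
Let $x'$ lie over $u'$, with $d_{\mathcal M}(x,x')\ge1$. We may assume that $\|u-u'\|<1$. If both points lie over $\{\|u\|\ge2R_0\}$, or both come from the same disc, then $1\le d_{\mathcal M}(x,x')\le C\|x-x'\|$. Otherwise they come from opposite discs, and
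$$
2\|\xi(u)\|\le\|\xi(u)+\xi(u')\|+C\|u-u'\|\le C\|x-x'\|.
$$
This proves (8).

**A symmetry.** Let $X_i$ be the image of $(U_i,\zeta_i)$ for $0\le i\le N$, where $X_0$ is an independent test point. Link two tiles if they contain a common $U_i$. Let $\mathcal F$ consist of the tiles containing $U_0$ and all tiles connected to them by links. Let $\mathcal E$ be the event that $U_0\in H$, that every tile of $\mathcal F$ lies in $H$, and that none of them contains any of $U_1,\dots,U_n$. This event depends only on the $U_i$.

On $\mathcal E$, reverse the signs of all tiles in $\mathcal F$, and reverse $\zeta_i$ for every $U_i$ in their union. Given the $U_i$, this preserves the joint law of the signs, the heights and the labels. For a reversed point, all tiles containing $U_i$ belong to $\mathcal F$. So $\xi(U_i)$ changes sign, and $X_i$ does not move. For any other point nothing changes.

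The data and $X_0$ are thus unchanged, while $m_{X_0}=\pm1/2$ is reversed. Averaging over the signs, every estimator has
$$
\text{average risk}\ \ge\ \mathbb P(\mathcal E)/4. \tag{9}
$$

**Parts (i) and (iii).** Take $H=[-1,1]^q$, no rooms, and $\epsilon=\sqrt{\tau/c_2}$. For small $c_0$ we have $\epsilon\le1/4$, and (8) gives $\tau_{\mathcal M}\ge\tau$. The event $\mathcal E$ occurs if $U_0\in[-1/2,1/2]^q$ and $\|U_i-U_0\|_\infty\ge\epsilon$ for all $i\ge1$. This has probability at least $c\exp(-CN\epsilon^q)$, which proves (i).

For (iii), we may assume $2n\le\epsilon^{-q}$. Let $U$ instead be uniform on $2n$ points of $[-1/2,1/2]^q$ that are at least $\epsilon$ apart in the maximum norm. Let $\zeta=\pm2$ be fair and independent of $U$. The proof of (9) still applies. Now $\mathcal E$ occurs whenever $U_0\notin\{U_1,\dots,U_n\}$, which has probability at least $1/2$.

**Part (ii).** With $c_1$ small and then $C_1\ge2$ large, both depending on $q$, put
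$$
\epsilon=c_1N^{-1/q},\qquad L=\lceil C_1\log(eN/n)\rceil,\qquad\ell=n^{-1/q}+4L\epsilon .
$$
Then $L\epsilon\le Ct_*\le Cn^{-1/q}$, so $n^{-1/q}\le\ell\le Cn^{-1/q}$. For an integer $k$ with $k\ell\le1$, divide $H=[0,k\ell]^q$ into blocks of side $\ell$. In each block, take as a room the concentric cube of side $\ell-2L\epsilon\ge\ell/2$.

We first show that $\mathbb P(\mathcal E)\ge c|H|$. The point $U_0$ falls in a room with probability at least $c|H|$. Given this, its block contains no labeled point with probability $(1-c_\Sigma\ell^q)^n\ge c$.

Suppose that both events occur but $\mathcal E$ fails. Take a shortest chain of linked tiles from the room to a tile not contained in the block. After the room, it consists of distinct small cubes. There are at least $L$ of them, because they cross a layer of thickness $L\epsilon$. The points linking consecutive small cubes lie in the block, and by minimality they differ from $U_0$. So each of these cubes contains an unlabeled point.

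There are at most $C^L(\ell/\epsilon)^q$ candidates for the first $L$ cubes, with $C$ independent of $c_1$ and $C_1$. Each candidate includes at least $L/(q+1)$ cubes of one grid, and these are disjoint. Any $j$ disjoint small cubes all contain unlabeled points with probability at most $(N\epsilon^q)^j=c_1^{qj}$. For small $c_1$ and large $C_1$, the probability that some candidate is fully occupied is therefore at most
$$
(\ell/\epsilon)^qe^{-L}=\{c_1^{-1}(N/n)^{1/q}+4L\}^qe^{-L}\le1/2 .
$$
Given $U_0$, this event is independent of the labeled points. Hence $\mathbb P(\mathcal E)\ge c|H|$.

It remains to choose $k$ so that $\Phi\le\Psi$. Take $c_0\le c_2c_1^2$. By (8), $s\le c_0t^2$ implies $\delta\le c_1t$. For $t<N^{-1/q}$ this gives $\Phi(c_0t^2)=0$. For $t\ge1$ we have $\Psi(c_0t^2)\ge1$. In the remaining range, $\Phi(c_0t^2)$ is at most the volume of $\{\varrho\le c_1t\}$.

If $t\le\ell$, that volume is at most $C|H|(L\epsilon+t)/\ell$. If $t>\ell$, it is at most $2^q|H|+(4c_1t)^q$, and $(4c_1t)^q\le\Psi(c_0t^2)/2$ by hypothesis. In both cases,
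$$
\Phi(c_0t^2)\le C|H|\min\{1,(t+t_*)n^{1/q}\}+\Psi(c_0t^2)/2 .
$$
By the definition of $\Delta$, we have $\Delta\min\{1,(t+t_*)n^{1/q}\}\le2\Psi(c_0t^2)$. Thus $\Phi\le\Psi$ whenever $|H|\le c_3\Delta$, for a small constant $c_3\le1$.

Choose the largest $k$ with $(k\ell)^q\le c_3\Delta$. If $k\ge1$, then $|H|\ge2^{-q}c_3\Delta$, and (9) gives the lower bound $c\Delta$. If $k=0$, then $\Delta\le C/n\le C\psi_n$, and the base model suffices. ∎

### S.6 Proof of Corollary 3.6

Part (i) combines Theorem 3.2(ii) and Theorem 3.5(i).

For the upper bound in (ii), we may assume $r<r_0$, since otherwise $N$ is bounded. The last term in Theorem 3.2(i) is then at most $C/N$. If $\gamma>1/2$, take $t=r$. If $\gamma\le1/2$, take $t=\max\{r,n^{-1/q}\}$. These choices give the stated bounds. When $N\ge n\log n$, the second choice is at most $Cn^{-1/q}$, so no logarithm appears.

For the lower bound, if $2\gamma>q$, then $\psi_{n,N}\le2\psi_n$ and the base model suffices. Otherwise Theorem 3.5(ii) applies. For $t\ge N^{-1/q}$ we have $t+t_*\le2t\log(eN/n)$. Also $t^{2\gamma}(1+n^{-1/q}/t)$ is at least the second term of $\psi_{n,N}$. This gives the stated bound.

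Finally, let $\gamma<1/2$. For $t\ge n^{-1/q}$ we have $t^{2\gamma}\ge n^{-2\gamma/q}$. For $N^{-1/q}\le t\le n^{-1/q}$,
$$
\frac{t^{2\gamma}}{t+t_*}\ge\frac12\min\left\{t^{2\gamma-1},\ \frac{N^{(1-2\gamma)/q}}{\log(eN/n)}\right\}\ge c\,n^{(1-2\gamma)/q}.
$$
Hence $\Delta\ge cn^{-2\gamma/q}$, with no logarithmic loss. ∎
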